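# Profits and bluffing in long Kyle games with bounded noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether it matters, in the finite Kyle games of Kühn and Lorenz (2025), that equilibria are required to be sequential. The order set and the noise distribution are fixed, the insider knows the true value from the start, and the number $T$ of trading rounds grows. We assume that some order size can be both bought and sold, and that a number $\kappa$, which measures how well the noise hides the orders, exceeds $1/2$. For noise uniform on $L$ consecutive integers and orders in $\{-b,\dots,b\}$, this means $L>4b$.

First, we show that under these assumptions every sequential equilibrium gives the insider a profit of order $\sqrt T$. For large $T$ she must randomise, and she must trade against her information in a positive expected fraction of all rounds. If she may also abstain from trading, the same game has non-sequential equilibria with bounded profit, in which she is idle until a bounded number of rounds remain.

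Finally, we show that the threshold $1/2$ for profits of order $\sqrt T$ cannot be lowered. For binomial noise and a fixed set of integer orders containing $\pm1$, all sequential equilibria attain the continuous time Kyle–Back profit when first $T$ and then the noise variance tend to infinity.

## 1 Introduction

In this paper, we study the discrete time Kyle games of Kühn and Lorenz (2025) with many trading rounds. As in Kyle (1985), an insider and a noise trader submit orders simultaneously, and a market maker who sees only the sum quotes the conditional expectation of the true value. Orders, noise trades and values lie in finite sets.

With bounded noise, some order flows may have probability zero, and Bayes' rule does not determine their prices. Kühn and Lorenz therefore define two solution concepts. In a *Kyle equilibrium*, these prices can be chosen freely between the extreme values of the asset. In a *sequential Kyle equilibrium*, they come from beliefs that are consistent in the sense of Kreps and Wilson (1982). They prove that both kinds exist, but do not compare their predictions. Since the market maker has no objective, and hence no obvious use for a threat, one might expect the difference to be a technicality. We show that it can decide whether the insider's profit stays bounded or grows at the rate known from continuous time.

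Results on frequent trading in Kyle-type markets mostly concern particular equilibria. Kyle (1985) proves that his linear Gaussian equilibria converge to an equilibrium of the continuous time model, which Back (1992) extends to general values. Choi and Larsen (2026) prove convergence for several insiders. Çetin and Xing (2013) and Li and Xing (2015) construct exact or approximate equilibria with Poisson noise that converge to the Kyle–Back equilibrium. Sonntag (2027, Appendix D) gives approximate discrete time equilibria for Gaussian noise. These constructions do not carry over to finite games, where every nonzero order has a fixed positive probability of producing a flow that the noise alone cannot explain.

The rate $\sqrt T$ is familiar from zero-sum games with incomplete information, see Mertens and Zamir (1977), De Meyer and Moussa Saley (2003) and De Meyer (2010). Domansky (2007) shows that discrete bids can make the value of such a game bounded. Our upper bound follows De Meyer's argument. A minimax argument cannot give our lower bound, because a market maker who is free to choose any prices can keep the insider's profit bounded (Lemma 4.2).

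The closest work on bluffing is that of Chakraborty and Yılmaz (2004a,b). They show that if the insider's presence is uncertain and the horizon is long, every equilibrium involves some trading in the wrong direction. Bluffing also occurs in Back and Baruch (2004). In Huddart, Hughes and Levine (2001), an insider whose trades are disclosed adds noise to her orders. Here the insider's presence is common knowledge and nothing is disclosed. We determine the order of growth of both her profit and her number of bluffs, uniformly over all sequential equilibria. We know of no earlier result of this kind for finite Kyle games.

Our main result (Theorem 2.4) assumes that the *camouflage* $\kappa$ of the game exceeds $1/2$ and that the order set contains a pair $\pm b$. The first condition requires that admissible orders be small relative to the noise. The theorem gives explicit upper and lower bounds of order $\sqrt T$ for the profit in every sequential equilibrium. The idea is that a market maker with consistent beliefs cannot take back a price move at once. If $\kappa>1/2$, the insider has enough time to recover the price impact of each order by leaning the other way afterwards. She can thus supply her own noise at a bounded total cost.

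In Section 3, we show that under rational pricing the profit is at most of the order of the square root of the losses from bluffing, up to an additive constant. This holds in every finite game. In Section 4, we construct Kyle equilibria with bounded profit, under the assumptions of Theorem 2.4 and with the zero order allowed. In Section 5, we evaluate the bounds for uniform and binomial noise and show that the threshold $1/2$ is sharp.

## 2 The insider's profit in long Kyle games

### 2.1 The game

We use the model of Kühn and Lorenz (2025, Section 2) with an insider who learns the true value $V$ before the first round. The law $\nu$ of $V$ has finite support $E_V$ with at least two points. We normalise so that $\{0,1\}\subseteq E_V\subseteq[0,1]$. The noise trades $Z_1,\dots,Z_T$ are independent of each other and of $V$. Their common law $\zeta$ has finite support $E_Z$ and variance $\sigma^2$.

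In round $t$, the insider chooses an order $X_t$ from a finite set $E_X\subseteq\mathbb R$ with at least two points. A *behaviour strategy* $\xi$ specifies the law of $X_t$ given $(V,X_1,Z_1,\dots,X_{t-1},Z_{t-1})$. It is *pure* if all these laws are Dirac measures, and *completely mixed* if they all have full support. The market maker observes $Y_t:=X_t+Z_t\in E_Y:=E_X+E_Z$. A *pricing system* $S$ consists of functions $S_t:(E_Y)^t\to[0,1]$. We also write $S_t$ for $S_t(Y_1,\dots,Y_t)$, and set $S_0:=\mathbb E[V]$ and $\mathcal F_t:=\sigma(Y_1,\dots,Y_t)$. The insider's expected profit is
$$u(\xi,S):=\mathbb E\sum_{t=1}^TX_t(V-S_t).$$
The pricing system is *rational assuming* $\xi$ if $S_t=\mathbb E[V\mid\mathcal F_t]$ almost surely under $\xi$, for all $t$.

**Definition 2.1** (Equilibria). A pair $(\xi,S)$ is a *Kyle equilibrium* if $\xi$ maximises $u(\cdot,S)$ and $S$ is rational assuming $\xi$. It is a *sequential Kyle equilibrium* if in addition

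(i) $\xi$ is optimal given $S$ after every history, and

(ii) there are completely mixed strategies $\xi^j\to\xi$ under which, for every $(y_1,\dots,y_t)\in(E_Y)^t$, the conditional laws of $V$ converge to a law with mean $S_t(y_1,\dots,y_t)$.

A sequential Kyle equilibrium exists for every $T$ (Kühn and Lorenz, 2025, Theorem 2.16). We call a pricing system *consistent* if it is a pointwise limit of pricing systems that are rational assuming completely mixed strategies. By (ii), sequential equilibrium prices are consistent.

We write $\zeta_x(y):=\zeta(\{y-x\})$ for the law of the flow after the order $x$. For a signed measure $\mu$ of finite support, $\langle\mu,f\rangle$ is the integral of $f$. Under every strategy,
$$\mathbb E[f(Y_t)\mid V,X_1,\dots,X_t,Z_1,\dots,Z_{t-1}]=\langle\zeta_{X_t},f\rangle.\tag{2.1}$$
Given $S$, the continuation values of an insider with value $v\in[0,1]$ are defined by $J_T:=0$ and
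$$J_t(v):=\max_{x\in E_X}\sum_y\zeta_x(y)\big[x(v-S_{t+1}(y))+J_{t+1}(v;y)\big].\tag{2.2}$$
Here and below, the history $(y_1,\dots,y_t)$ is suppressed and $y$ is the next flow. By dynamic programming, $\max_\xi u(\xi,S)=\langle\nu,J_0\rangle$.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $E_X$, $\zeta$ and $\nu$, but not on $T$, the strategy or the prices.

### 2.2 Camouflage

**Definition 2.2** (Camouflage). The *camouflage* of the game is the largest number $\kappa$ for which there is a function $\omega:E_Y\to[0,1]$ with
$$\langle\zeta_x,\omega\rangle=\kappa\quad\text{and}\quad\omega(y)\zeta_x(y)\le\zeta_{x'}(y)\qquad\text{for all }x,x'\in E_X,\ y\in E_Y.\tag{2.3}$$

This is a finite linear programme, and $\omega=0$ is feasible. For example, $\omega$ can be the indicator of those flows whose probability does not depend on the order.

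**Assumption 2.3.** We have $\kappa>1/2$, and $\{-b,b\}\subseteq E_X$ for some $b>0$.

We now define the constants in the main theorem. The upper one is the smallest worst-case variance of an unbiased estimator of the order,
$$\overline\sigma^2:=\min\Big\{\max_{x\in E_X}\langle\zeta_x,(h-x)^2\rangle\ :\ h:E_Y\to\mathbb R,\ \langle\zeta_x,h\rangle=x\text{ for all }x\in E_X\Big\}.\tag{2.4}$$
The choice $h(y)=y-\mathbb E[Z_1]$ shows that $\overline\sigma\le\sigma$. Under Assumption 2.3, put
$$\bar m:=\frac{1-\kappa}{\kappa}<1,\qquad d:=\frac{\zeta_b-\zeta_{-b}}2,\qquad Q_m:=\frac{1+m}2\,\zeta_b+\frac{1-m}2\,\zeta_{-b},$$
and, with sums over the support of $Q_0$,
$$\delta:=\sum_y|d(y)|,\qquad\mathcal I:=\max_{|m|\le\bar m}\sum_y\frac{d(y)^2}{Q_m(y)},\qquad\underline\sigma:=\frac{b(1-\delta)}{\sqrt{\mathcal I}}.\tag{2.5}$$
Thus $\delta$ is the total variation distance between $\zeta_b$ and $\zeta_{-b}$, and $\mathcal I$ is a Fisher information. By (2.3), $\delta\le1-\kappa$, so $\underline\sigma>0$.

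Let $G$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Let $\psi:=\varphi\circ\Phi^{-1}$, with $\psi(0)=\psi(1)=0$. For a probability measure $\rho$ on $[0,1]$, set
$$W(\rho):=\int_0^1\psi\big(\rho((s,1])\big)\,ds.$$
This is the largest possible covariance of $G$ with a random variable of law $\rho$, and $W(\nu)>0$. For comparison, the insider's profit in the Kyle–Back model with total noise variance $\sigma^2T$ is $\sigma W(\nu)\sqrt T$ (see Back, 1992, and Back et al., 2021).

**Theorem 2.4.** *Let Assumption 2.3 hold. For every $T\ge2$ and every sequential Kyle equilibrium $(\xi,S)$,*
$$\underline\sigma\,W(\nu)\sqrt T-C\log T\ \le\ u(\xi,S)\ \le\ \overline\sigma\,W(\nu)\sqrt T+C\log T.$$

### 2.3 Proof of Theorem 2.4

Consistency enters only through the following lemma. It holds after every history, including those of probability zero.

**Lemma 2.5.** *Let $\kappa>0$ and let $S$ be consistent. For every $t<T$ and every history $(y_1,\dots,y_t)$, there is a probability measure $\pi$ on $E_Y$ with*
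$$\langle\pi,S_{t+1}\rangle=S_t\qquad\text{and}\qquad\kappa\pi\le\zeta_x\quad\text{for all }x\in E_X.\tag{2.6}$$

*Proof.* Suppose first that $S$ is rational assuming a completely mixed strategy. With $\omega$ from (2.3), let
$$\pi(y):=\kappa^{-1}\omega(y)\,\mathbb P(Y_{t+1}=y\mid y_1,\dots,y_t).$$
By (2.1) and (2.3), $\pi$ has mass one and
$$\kappa\langle\pi,S_{t+1}\rangle=\mathbb E[\omega(Y_{t+1})V\mid y_1,\dots,y_t]=\kappa S_t.$$
The conditional law of $Y_{t+1}$ is a mixture of the measures $\zeta_{x'}$, so (2.3) also gives $\kappa\pi\le\zeta_x$. For a general consistent $S$, take a convergent subsequence of the measures $\pi$ that belong to the approximating pricing systems. ∎

**Lemma 2.6.** *Let Assumption 2.3 hold, let $T\ge2$, and let $S$ be consistent. For every probability measure $\rho$ on $[0,1]$ with finite support,*
$$\langle\rho,J_0\rangle\ge\underline\sigma\,W(\rho)\sqrt T-C\log T,$$
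*where $C$ does not depend on $\rho$.*

*Proof.* Dividing all orders and noise trades by $b$, we may assume that $b=1$. For $\theta\in[-1,1]$ and a history of length $t$, define
$$U_t(\rho,\theta):=\sum_v\rho(v)\big[J_t(v)+\theta(v-S_t)\big].$$
One can think of $\theta$ as a position, booked at the current price, that the insider has yet to offset. We prove by induction on $n:=T-t$ that
$$U_t(\rho,\theta)\ge\underline\sigma\,W(\rho)\sqrt n-1-\underline\sigma\,C_\gamma\sum_{j=1}^n\frac1j\tag{2.7}$$
for all histories, all $\rho$ and all $\theta\in[-1,1]$. Here $C_\gamma$ is the constant of Lemma A.1 for $\gamma:=(1-\bar m)\sqrt{\mathcal I}/2$. The lemma is the case $t=0$, $\theta=0$.

For $n=0$, (2.7) holds because $|\theta(v-S_T)|\le1$. Now let $n\ge1$. Fix a history, $\rho$ and $\theta$, and take $\pi$ from Lemma 2.5.

*Step 1 (The average order).* Put
$$m:=-\bar m\theta,\qquad Q:=Q_m,\qquad e:=\frac{1+m}2\,\zeta_1-\frac{1-m}2\,\zeta_{-1}.$$
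The measures $\pi$, $d$ and $e$ vanish outside the support of $Q$. On this support, define $\theta'$ by
$$Q(y)\theta'(y):=\theta\pi(y)+e(y).\tag{2.8}$$
We claim that $|\theta'|\le1$. Indeed,
$$Q(1-\theta')=(1-m)\zeta_{-1}-\theta\pi,\qquad Q(1+\theta')=(1+m)\zeta_1+\theta\pi.$$
Let $\theta\ge0$. The second expression is nonnegative. By (2.6) and $1/\kappa=1+\bar m$, the first is at least
$$(1+\bar m\theta-\theta/\kappa)\zeta_{-1}=(1-\theta)\zeta_{-1}\ge0.$$
The case $\theta<0$ is symmetric.

*Step 2 (The dependence on the true value).* Let $a_n$ be the function of Lemma A.1 and let $r(s):=\rho((s,1])$. For $v$ in the support of $\rho$, put
$$g(v):=\frac{a_n(\rho([v,1]))-a_n(\rho((v,1]))}{\sqrt{\mathcal I}}.$$
Since $a_n(0)=a_n(1)=0$, telescoping gives $\sum_vg(v)=0$ and $\sum_{v>s}g(v)=a_n(r(s))/\sqrt{\mathcal I}$. Hence
$$\lambda:=\sum_vv\,g(v)=\frac1{\sqrt{\mathcal I}}\int_0^1a_n(r(s))\,ds\ge0.\tag{2.9}$$
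As $a_n$ is $\gamma$-Lipschitz, we have $|g(v)|\le(1-\bar m)\rho(v)/2$. In particular, $m_v:=m+g(v)/\rho(v)$ lies in $[-1,1]$. Moreover, $|d|\le Q_0\le Q/(1-\bar m)$. It follows that
$$\rho_y:=\rho+g\,\frac{d(y)}{Q(y)}$$
is a probability measure for every $y$ in the support of $Q$. Its tails are
$$\rho_y((s,1])=r(s)+a_n(r(s))N(y),\qquad N:=\frac d{Q\sqrt{\mathcal I}}.\tag{2.10}$$
Under $Q$, the function $N$ has mean zero and variance at most one, and $|N|\le1/(2\gamma)$.

*Step 3 (The induction step).* Let $q$ and $q_y=q+\lambda d(y)/Q(y)$ be the means of $\rho$ and $\rho_y$. We bound the maximum in (2.2) from below by giving the orders $\pm1$ the weights $(1\pm m_v)/2$. Averaging over $v$ yields
$$\langle\rho,J_t\rangle\ge mq+\lambda-\langle e,S_{t+1}\rangle+\sum_yQ(y)\langle\rho_y,J_{t+1}(\cdot\,;y)\rangle.$$
The measure $e$ has total mass $m$. Thus (2.6) and (2.8) give
$$\sum_yQ(y)\theta'(y)\big(q_y-S_{t+1}(y)\big)=(\theta+m)q+\lambda\langle d,\theta'\rangle-\theta S_t-\langle e,S_{t+1}\rangle.$$
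We eliminate $\langle e,S_{t+1}\rangle$ from the last two displays and obtain
$$U_t(\rho,\theta)\ge\lambda\big(1-\langle d,\theta'\rangle\big)+\sum_yQ(y)\,U_{t+1}\big(\rho_y,\theta'(y);y\big).$$
By Step 1, $\langle d,\theta'\rangle\le\delta$, and the induction hypothesis applies to every term of the sum. Using (2.5), (2.9) and (2.10), we get
$$U_t(\rho,\theta)\ge\underline\sigma\int_0^1\Big[a_n(r(s))+\sqrt{n-1}\,\big\langle Q,\psi\big(r(s)+a_n(r(s))N\big)\big\rangle\Big]ds-1-\underline\sigma\,C_\gamma\sum_{j=1}^{n-1}\frac1j.$$
By Lemma A.1, the integrand is at least $\sqrt n\,\psi(r(s))-C_\gamma/n$. This proves (2.7). ∎

*Proof of Theorem 2.4.* Since $u(\xi,S)=\langle\nu,J_0\rangle$, the lower bound is Lemma 2.6.

For the upper bound, let $h$ be a minimiser in (2.4). Put $R_t:=h(Y_t)-X_t$ and $N_t:=\mathbb E[R_t\mid\mathcal F_t]$. By (2.1) and Jensen's inequality, the $N_t$ are uniformly bounded martingale differences with $\mathbb E[N_t^2\mid\mathcal F_{t-1}]\le\overline\sigma^2$. Also $\mathbb E[R_tV]=0$ by (2.1), and $\mathbb E[h(Y_t)(V-S_t)]=0$ by rational pricing. Therefore
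$$\mathbb E[X_t(V-S_t)]=-\mathbb E[R_t(V-S_t)]=\mathbb E[N_tS_t]=\mathbb E[N_tV].$$
With $M_T:=N_1+\dots+N_T$, it follows that
$$u(\xi,S)=\int_0^1\mathbb E\big[1_{\{V>s\}}M_T\big]\,ds.$$
Lemma A.2 completes the proof. ∎

**Remark 2.7** (Gradual information). Kühn and Lorenz allow the insider to learn $V$ over time. Identity (2.1) still holds in that case, and hence so do Lemma 2.5 and the upper bound. The insider can ignore all fundamental information that arrives after the first round. Thus the lower bound holds with $\nu$ replaced by the law of her first-round conditional expectation of $V$.

## 3 Structure of sequential equilibria

We say that the insider *bluffs* in round $t$ if $X_t(V-S_{t-1})<0$. This means that she buys although the last price is above the true value, or sells although it is below. Measured at these prices, her expected loss from bluffing is
$$\Lambda:=\mathbb E\sum_{t=1}^T\big(X_t(V-S_{t-1})\big)^-.$$
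In Kyle's linear Gaussian equilibrium, $\Lambda=0$. With bounded noise, large profits are impossible without bluffing.

**Theorem 3.1.**

(i) *In every Kyle game, if $S$ is rational assuming $\xi$, then $u(\xi,S)\le C(1+\sqrt\Lambda)$.*

(ii) *If in addition $\xi$ is pure, then $u(\xi,S)\le C$.*

(iii) *Let Assumption 2.3 hold and let $T$ be sufficiently large. In every sequential Kyle equilibrium, $\Lambda\ge cT$, the expected number of bluffs is at least $cT$, and the insider's strategy is not pure.*

Kühn and Lorenz (2025, Example 2.21) give a two-round game without a pure equilibrium. By (iii), every long game that satisfies Assumption 2.3 lacks a pure sequential equilibrium.

Let $K:=[z_-,z_+]$ be the convex hull of $E_Z$. A flow outside $K$ proves that the insider has traded. Such flows suffice to estimate her order.

**Lemma 3.2.** *Let $f:E_X\to\mathbb R$, with $f(0)=0$ if $0\in E_X$. There is a function $h:E_Y\to\mathbb R$ that vanishes on $K$ and satisfies $\langle\zeta_x,h\rangle=f(x)$ for all $x\in E_X$.*

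*Proof.* Let $x_1<x_2<\dots$ be the positive orders. The matrix $(\zeta_{x_i}(x_j+z_+))_{i,j}$ is triangular with diagonal entries $\zeta(\{z_+\})>0$. So the equations for $x>0$ can be solved by a function supported on the points $x_j+z_+$. No $\zeta_x$ with $x\le0$ charges these points. Treat the negative orders in the same way, using $z_-$, and add the two functions. ∎

*Proof of Theorem 3.1.* Let $\mu_t$ be the conditional law of $V$ given $\mathcal F_t$, and put
$$\Delta S_t:=S_t-S_{t-1},\qquad\mathcal V:=\sum_t\mathbb E|\Delta S_t|,\qquad u':=\sum_t\mathbb E[X_t(V-S_{t-1})].$$
Since $\mathbb E[Z_t(V-S_{t-1})]=0$, we have $u'=\sum_t\mathbb E[Y_t\Delta S_t]$. Also $u(\xi,S)=u'-\sum_t\mathbb E[X_t\Delta S_t]$. Hence
$$|u'|+|u(\xi,S)|\le C\,\mathcal V,\tag{3.1}$$
and it suffices to bound $\mathcal V$. Define
$$\eta_t(x):=\mathbb E\big[(V-S_{t-1})1_{\{X_t=x\}}\mid\mathcal F_{t-1}\big].$$
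By (2.1), $\mathbb E[\Delta S_t1_{\{Y_t=y\}}\mid\mathcal F_{t-1}]=\sum_x\eta_t(x)\zeta_x(y)$. Consequently,
$$\mathbb E\big[|\Delta S_t|\mid\mathcal F_{t-1}\big]\le\sum_x|\eta_t(x)|.\tag{3.2}$$

Ad (i). Let $A_t:=\{Y_t\notin K\}\subseteq\{X_t\ne0\}$. For $x\ne0$, let $h_x$ be the function from Lemma 3.2 for $f=1_{\{x\}}$. Then $\eta_t(x)=\mathbb E[\Delta S_t\,h_x(Y_t)\mid\mathcal F_{t-1}]$ by (2.1) and rational pricing. The term $\eta_t(0)$, if present, is determined by $\sum_x\eta_t(x)=0$. Thus (3.2) gives
$$\mathcal V\le C\sum_t\mathbb E\big[|\Delta S_t|1_{A_t}\big].\tag{3.3}$$

Next we use the standard entropy bound for martingales of beliefs. The squared Hellinger distance
$$H_t^2:=\sum_v\big(\sqrt{\mu_t(v)}-\sqrt{\mu_{t-1}(v)}\big)^2$$
is at most the relative entropy of $\mu_t$ with respect to $\mu_{t-1}$. The expectation of the latter is the expected decrease in Shannon entropy from $\mu_{t-1}$ to $\mu_t$. Therefore $\sum_t\mathbb E[H_t^2]\le\log|E_V|$.

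Write $\Delta S_t=\sum_v(v-S_{t-1})(\mu_t(v)-\mu_{t-1}(v))$ and use the identity
$$p-p'=2\sqrt p\,(\sqrt p-\sqrt{p'})-(\sqrt p-\sqrt{p'})^2.$$
The Cauchy–Schwarz inequality yields
$$|\Delta S_t|\le2H_t\,\mathbb E[(V-S_{t-1})^2\mid\mathcal F_t]^{1/2}+H_t^2.$$
We insert this into (3.3). Since $A_t\in\mathcal F_t$, a second application of the Cauchy–Schwarz inequality gives
$$\mathcal V\le C+C\Big(\sum_t\mathbb E\big[(V-S_{t-1})^21_{A_t}\big]\Big)^{1/2}.$$
On $A_t$ we have $(V-S_{t-1})^2\le C|X_t(V-S_{t-1})|$. Moreover, $\sum_t\mathbb E|X_t(V-S_{t-1})|=u'+2\Lambda$. By (3.1), we arrive at $\mathcal V\le C+C\sqrt{\mathcal V+\Lambda}$, which implies $\mathcal V\le C(1+\sqrt\Lambda)$.

Ad (ii). If $\xi$ is pure, induction shows that $X_t=x_t(V)$ for a function $x_t$ determined by $Y_1,\dots,Y_{t-1}$. Put
$$B_t:=\sum_{v,v'}\sqrt{\mu_t(v)\mu_t(v')}\le|E_V|,\qquad p_t:=\sum_{v,v':\,x_t(v)\ne x_t(v')}\mu_{t-1}(v)\mu_{t-1}(v').$$
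For $x\ne x'$ we have $\sum_y\sqrt{\zeta_x(y)\zeta_{x'}(y)}\le1-c$. So Bayes' rule gives
$$\mathbb E[B_t\mid\mathcal F_{t-1}]=\sum_{v,v'}\sqrt{\mu_{t-1}(v)\mu_{t-1}(v')}\sum_y\sqrt{\zeta_{x_t(v)}(y)\zeta_{x_t(v')}(y)}\le B_{t-1}-cp_t.$$
It follows that $\sum_t\mathbb E[p_t]\le C$. In the sum
$$\eta_t(x)=\sum_{v:\,x_t(v)=x}\ \sum_{v'}\mu_{t-1}(v)\mu_{t-1}(v')(v-v'),$$
the terms with $x_t(v')=x$ cancel. Thus $\sum_x|\eta_t(x)|\le p_t$, and (3.2) gives $\mathcal V\le C$.

Ad (iii). By Theorem 2.4, $u(\xi,S)\ge c\sqrt T$ for large $T$. Apply (i) and (ii), and note that a single bluff loses at most $\max_{x\in E_X}|x|$. ∎

## 4 Kyle equilibria with a frozen market

In this section, we show that the lower bound of Theorem 2.4 fails without the sequential refinement.

**Theorem 4.1.** *Let Assumption 2.3 hold and let $0\in E_X$. There is $T_*\in\mathbb N$ with the following property. Let $T\ge T_0\ge T_*$, and let $(\xi^\star,S^\star)$ be a sequential Kyle equilibrium of the game with $T_0$ rounds. Then the game with $T$ rounds has a Kyle equilibrium in which the insider does not trade and the price equals $\mathbb E[V]$ for $T-T_0$ rounds, after which $(\xi^\star,S^\star)$ is played.*

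*In particular, for $T\ge T_*$ there are Kyle equilibria whose profit does not depend on $T$.*

The threat that keeps the insider idle is a variant of the logarithmic market scoring rule of Hanson (2003). We apply the rule to an estimate of her position and charge the worst price whenever a trade is detected.

**Lemma 4.2.** *In every Kyle game there is a constant $C_0$ such that, for every number of rounds, some pricing system satisfies $J_0(v)\le C_0$ for all $v\in[0,1]$.*

*Proof.* Take $h$ from Lemma 3.2 for $f(x)=x$, and let $H:=\max|h|$. For $x\ne0$, let $p_x:=\mathbb P(x+Z_1\notin K)>0$. Choose $\beta\ge H$ so large that $2H^2/\beta\le|x|p_x$ for all $x\in E_X\setminus\{0\}$. Put
$$\Gamma(D):=\beta\log(1+e^{D/\beta}),\qquad D_t:=h(Y_1)+\dots+h(Y_t),$$
and define
$$S_t:=\begin{cases}1&\text{if }Y_t>z_+,\\ \Gamma'(D_{t-1})&\text{if }Y_t\in K,\\ 0&\text{if }Y_t<z_-.\end{cases}$$
Fix $v\in[0,1]$ and let $\Psi(D):=\Gamma(D)-vD\ge0$. We claim that the accumulated profit plus $\Psi(D_t)$ is a supermartingale under every strategy. This gives the assertion with $C_0:=\Psi(0)=\beta\log2$.

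The zero order changes neither term. Consider an order $x\ne0$ in round $t$, and let $q:=\Gamma'(D_{t-1})$. We have $\Gamma''(D_{t-1})=q(1-q)/\beta$ and $|(\log\Gamma'')'|\le1/\beta$. Since $\beta\ge H$, Taylor's formula bounds the expected increase of $\Psi$ by
$$x(q-v)+2H^2q(1-q)/\beta.$$
The expected profit of the round is $x(v-q)-xp_x(1-q)$ if $x>0$, and $x(v-q)-|x|p_xq$ if $x<0$. In both cases, the sum is nonpositive by the choice of $\beta$. ∎

*Proof of Theorem 4.1.* Let $J^\star(v)$ be the initial continuation value under $S^\star$. Since $\xi^\star$ is optimal, this is the insider's expected profit given $V=v$, for every $v\in E_V$.

*Step 1 (The profit is large for every true value).* Let $v\in E_V$, $\varepsilon\in(0,1)$ and $\nu_*:=\min\{\nu(\{0\}),\nu(\{1\})\}$. Let $\rho$ be the mixture of the Dirac measure at $v$ and of $\nu$, with weights $1-\varepsilon$ and $\varepsilon$. For $s\in[0,1)$, the tail $\rho((s,1])$ lies in $[\varepsilon\nu_*,1-\varepsilon\nu_*]$. As $\psi$ is concave and symmetric, $W(\rho)\ge\psi(\varepsilon\nu_*)$. Lemma 2.6 and the upper bound of Theorem 2.4 give
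$$(1-\varepsilon)J^\star(v)\ge\big[\underline\sigma\,\psi(\varepsilon\nu_*)-\varepsilon\,\overline\sigma\,W(\nu)\big]\sqrt{T_0}-C\log T_0.$$
Because $\psi(r)/r\to\infty$ as $r\downarrow0$, the bracket is positive for some fixed small $\varepsilon$. Hence we can choose $T_*$, independently of the equilibrium, such that for $T_0\ge T_*$
$$p_x\big(J^\star(v)-C_0\big)\ge|x|\qquad\text{for all }v\in E_V,\ x\in E_X\setminus\{0\}.\tag{4.1}$$

*Step 2 (Construction).* Call a flow outside $K$ in one of the first $T-T_0$ rounds an *alarm*. In these rounds the price is $\mathbb E[V]$, up to and including the first alarm. After an alarm, the market maker uses the pricing system of Lemma 4.2 for all remaining rounds. If there is no alarm, he applies $S^\star$ to the flows of the last $T_0$ rounds. The insider submits zero orders for $T-T_0$ rounds and then follows $\xi^\star$.

Under this strategy there is no alarm, and the first $T-T_0$ flows are independent of $V$ and of the later flows. So prices are rational.

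To prove optimality, we show by backward induction that $J_t(v)=J^\star(v)$ for $v\in E_V$ after every history of length $t\le T-T_0$ without an alarm. This is clear for $t=T-T_0$. If it holds for $t+1$, the zero order yields $J^\star(v)$. An order $x\ne0$ yields at most
$$|x|+p_xC_0+(1-p_x)J^\star(v),$$
which does not exceed $J^\star(v)$ by (4.1). Thus $J_0(v)=J^\star(v)$, and the insider's strategy attains this value. ∎

**Remark 4.3.** Fix $T_0$ and let $T$ be large. By Lemma 2.6, no consistent pricing system can support the outcome of this equilibrium, whatever beliefs are chosen off the equilibrium path.

## 5 Uniform and binomial noise

### 5.1 Uniform noise and sharpness of the threshold

**Theorem 5.1.** *Let $\zeta$ be uniform on $L$ consecutive integers, and let $\{-b,b\}\subseteq E_X\subseteq\{-b,\dots,b\}$ for some $b\in\mathbb N$. Then $\kappa=(1-2b/L)^+$.*

(i) *If $L>4b$, Assumption 2.3 holds, with $\underline\sigma^2=b(L-4b)/2$ and $\overline\sigma^2\le bL/2$.*

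(ii) *If $L\le4b$, $E_X=\{-b,b\}$ and $E_V=\{0,1\}$, then for every $T$ there is a sequential Kyle equilibrium with a pure strategy, no bluffs, and profit at most $b/2$.*

The case $L=4b$ shows that $\kappa>1/2$ cannot be weakened to $\kappa\ge1/2$. As $L/b\to\infty$, the ratio of the two constants in (i) tends to one, and both are much smaller than $\sigma^2=(L^2-1)/12$. Thus the profit can stay far below the Kyle–Back profit, although the centred and rescaled noise converges to a Brownian motion.

*Proof.* After a shift, $E_Z=\{1,\dots,L\}$. Call the flows in $\{b+1,\dots,L-b\}$ *central*. Each of them has probability $1/L$ under every order. Every other flow is impossible under $b$ or under $-b$, so $\omega$ must vanish there. The indicator of the central flows is therefore optimal in (2.3), which gives the formula for $\kappa$.

Ad (i). Let $\varepsilon:=2b/L<1/2$. Then
$$\delta=\varepsilon,\qquad\bar m=\frac{\varepsilon}{1-\varepsilon},\qquad\sum_y\frac{d(y)^2}{Q_m(y)}=\frac{\varepsilon}{1-m^2}.$$
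Hence $\underline\sigma^2=b^2(1-2\varepsilon)/\varepsilon=b(L-4b)/2$. Let $h$ equal $0$ on the central flows, $L/2$ above them and $-L/2$ below them. Then $\langle\zeta_x,h\rangle=x$ and $\langle\zeta_x,h^2\rangle=bL/2$ for all $x\in E_X$.

Ad (ii). A flow that is not central reveals the order. Let the insider always buy if $V=1$ and always sell if $V=0$. Let the price start at $\mathbb E[V]$ and stay unchanged after a central flow. After a revealed buy it moves to $1$, and after a revealed sell it moves to $0$.

To verify condition (ii) of Definition 2.1, let the insider submit the opposite order in round $t$ with probability $\varepsilon^{2^t}$, regardless of the history, and let $\varepsilon\downarrow0$. Central flows do not change the posterior. Since $2^t>\sum_{s<t}2^s$, the limiting posterior is concentrated on the value that fits the last revealed order, if there is one. These beliefs induce the stated prices.

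For optimality, let $k_n:=\kappa+\dots+\kappa^n$. Since $\kappa\le1/2$, we have $k_n\le1$. We claim that $J_t(0)=bS_tk_n$ when $n$ rounds remain. This holds for $n=0$. If it holds for $n-1$, selling yields $\kappa bS_t(1+k_{n-1})=bS_tk_n$, whereas buying yields
$$-b(\kappa S_t+1-\kappa)(1-k_{n-1})\le0.$$
So the claim holds, and selling is optimal after every history. The case $V=1$ is symmetric. The profit is $2bS_0(1-S_0)k_T\le b/2$. ∎

**Example 5.2** (A small game). Let $E_X=\{-1,0,1\}$, let $\zeta$ be uniform on $\{-2,\dots,2\}$, and let $\nu$ be uniform on $\{0,1\}$. Then $\kappa=3/5$, $\underline\sigma^2=1/2$ and $W(\nu)=1/\sqrt{2\pi}$. Every sequential equilibrium gives a profit of at least $\sqrt{T/(4\pi)}-C\log T$. By Theorem 4.1, the same game has Kyle equilibria with bounded profit.

### 5.2 Binomial noise and the Kyle–Back profit

For the usual discretisation of the normal distribution, the sequential refinement recovers the continuous time profit.

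**Theorem 5.3.** *Fix $\nu$ and a finite set $E_X$ with $\{-1,1\}\subseteq E_X\subseteq\mathbb Z$. Let $\zeta(\{z\})=4^{-k}\binom{2k}{k+z}$, so that $\sigma^2=k/2$. For every $\varepsilon>0$ and every sufficiently large $k$, there is $T_1$ such that all sequential Kyle equilibria with $T\ge T_1$ rounds satisfy*
$$\left|\frac{u(\xi,S)}{\sigma W(\nu)\sqrt T}-1\right|\le\varepsilon.$$

*Proof.* By Theorem 2.4 and $\overline\sigma\le\sigma$, it suffices to show that $\kappa\to1$ and $\liminf\underline\sigma/\sigma\ge1$ as $k\to\infty$, with $b=1$.

*Step 1 (Camouflage).* Let $B:=\{y\in\mathbb Z:|y|\le k^{2/3}\}$. From $\zeta(\{z+1\})/\zeta(\{z\})=(k-z)/(k+z+1)$ we see that $\zeta_x/\zeta_{x'}\to1$ uniformly on $B$, for all $x,x'\in E_X$. By Hoeffding's inequality, $\langle\zeta_x,1_{B^c}\rangle$ tends to zero faster than every power of $k$.

We correct $1_B$ so that its expectation does not depend on the order. On polynomials of degree less than $|E_X|$, the map $f\mapsto\mathbb E[f(\cdot+Z_1)]$ is triangular with unit diagonal in the monomial basis. Its entries, and therefore those of its inverse, are bounded by a fixed power of $k$. Apply the inverse to the Lagrange polynomials of $E_X$. This gives polynomials $f_{x'}$ with $\langle\zeta_x,f_{x'}\rangle=1_{\{x=x'\}}$ that are bounded on $E_Y$ by a fixed power of $k$.

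The matrix $(\langle\zeta_x,f_{x'}1_B\rangle)_{x,x'}$ thus converges to the identity. For large $k$, the system
$$\sum_{x'}\alpha_{x'}\langle\zeta_x,f_{x'}1_B\rangle=\langle\zeta_x,1_{B^c}\rangle,\qquad x\in E_X,$$
has a solution $\alpha$, which tends to zero faster than every power of $k$. The function $w:=1_B(1+\sum_{x'}\alpha_{x'}f_{x'})$ satisfies $\langle\zeta_x,w\rangle=1$ for all $x$, and $w\to1$ uniformly on $B$. For every $\kappa'\in(0,1)$ and all large $k$, the function $\kappa'w$ is therefore feasible in (2.3) with value $\kappa'$. Hence $\kappa\to1$, and so $\bar m\to0$ and $\delta\to0$.

*Step 2 (Fisher information).* For $|y|\le k+1$, the probabilities $\zeta_1(y)$ and $\zeta_{-1}(y)$ are in the proportion $(k+y)(k+y+1):(k-y)(k-y+1)$. It follows that
$$\frac{|d(y)|}{Q_0(y)}=\frac{(2k+1)|y|}{k(k+1)+y^2}\le\frac{2|y|}k.$$
The measure $Q_0$ has second moment $k/2+1$, and $Q_m\ge(1-\bar m)Q_0$ for $|m|\le\bar m$. Thus
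$$\mathcal I\le\frac{2k+4}{(1-\bar m)k^2}\qquad\text{and}\qquad\frac{\underline\sigma^2}{\sigma^2}\ge(1-\delta)^2(1-\bar m)\frac k{k+2}\longrightarrow1.\qquad∎$$

**Remark 5.4** (Open questions). For a fixed game, we do not show that $u(\xi,S)/\sqrt T$ converges, or that its limit points are the same for all sequential equilibria. Nor do we classify the games with $\kappa\le1/2$. These include all games in which two orders differ by more than the range of the noise. Theorem 5.1 identifies the exact threshold only for uniform noise, two orders and two values.

## A Appendix

The next two lemmas are one-sided forms of the estimates behind the theorem of Mertens and Zamir (1977) on the maximal variation of a bounded martingale, see also De Meyer (2010). We prove them with the error terms that we need.

**Lemma A.1.** *Let $\gamma>0$ and $n\in\mathbb N$. The function*
$$a_n(r):=\min\{\psi(r)/\sqrt n,\ \gamma r,\ \gamma(1-r)\},\qquad r\in[0,1],$$
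*is $\gamma$-Lipschitz. If $N$ is a random variable with $\mathbb E[N]=0$, $\mathbb E[N^2]\le1$ and $|N|\le1/(2\gamma)$, then*
$$a_n(r)+\sqrt{n-1}\;\mathbb E\big[\psi(r+a_n(r)N)\big]\ge\sqrt n\,\psi(r)-\frac{C_\gamma}n,\qquad C_\gamma:=\max\Big\{\frac1{2\gamma},\frac3{\gamma^3}\Big\}.$$

*Proof.* We have $\psi''=-1/\psi$ on $(0,1)$, so $\psi$ and $a_n$ are concave. Put $\hat r:=\min\{r,1-r\}$. Since $0\le a_n(r)\le\gamma\hat r$, the slopes of $a_n$ lie in $[-\gamma,\gamma]$, and $r+a_n(r)N\in[0,1]$.

The inequality is trivial for $r\in\{0,1\}$, so let $r\in(0,1)$. We can write $\psi(r)=\mathbb E[G1_A]$ for an event $A$ of probability $\hat r$. Hölder's inequality gives
$$\psi(r)^2\le\hat r\qquad\text{and}\qquad\psi(r)^4\le3\hat r^3.\tag{A.1}$$

*Case $\psi(r)>\gamma\sqrt n\,\hat r$.* The second bound in (A.1) gives $\sqrt n\,\psi(r)\le3/(\gamma^3n)$. The assertion holds because its left-hand side is nonnegative.

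*Case $\psi(r)\le\gamma\sqrt n\,\hat r$.* Now $a:=a_n(r)=\psi(r)/\sqrt n$. Let $\varepsilon:=a/(2\gamma\hat r)\le1/2$, so that $|aN|\le\varepsilon\hat r$. By concavity and nonnegativity, $\psi(r')\ge(1-\varepsilon)\psi(r)$ whenever $|r'-r|\le\varepsilon\hat r$. Taylor's formula, the inequality $1/(1-\varepsilon)\le1+2\varepsilon$ and the first bound in (A.1) yield
$$\mathbb E[\psi(r+aN)]\ge\psi(r)-\frac{(1+2\varepsilon)\psi(r)}{2n}\ge\Big(1-\frac1{2n}\Big)\psi(r)-\frac1{2\gamma n^{3/2}}.$$
The assertion follows from $\sqrt{n-1}\,(1-\frac1{2n})\ge(n-1)/\sqrt n$. ∎

**Lemma A.2.** *Let $T\ge2$, and let $(M_t,\mathcal F_t)$ be a martingale with $M_0=0$. Suppose that its increments satisfy $|N_t|\le H$ and $\mathbb E[N_t^2\mid\mathcal F_{t-1}]\le\tau^2$. Then, for every event $A$,*
$$\mathbb E[1_AM_T]\le\tau\sqrt T\,\psi(\mathbb P(A))+C\log T,$$
*where $C$ depends only on $H$ and $\tau$.*

*Proof.* We may assume that $\tau>0$ and $0<\mathbb P(A)<1$. We use Lindeberg's replacement method. Let $f_n(s):=\mathbb E[(s+\tau\sqrt n\,G)^+]$. For $n\ge1$ we have $f_n''\ge0$, $|f_n'''|\le C/n$ and $f_{n+1}(s)=\mathbb E[f_n(s+\tau G)]$. Two Taylor expansions give
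$$\mathbb E[f_n(s+N_t)\mid\mathcal F_{t-1}]\le f_n(s)+\frac{\tau^2}2f_n''(s)+\frac Cn\le f_{n+1}(s)+\frac Cn.$$
For $n=0$, the left-hand side is at most $f_1(s)+H$. Iterating backwards from time $T$, we obtain $\mathbb E[(M_T-s)^+]\le f_T(-s)+C\log T$ for all $s\in\mathbb R$. Choose $s$ with $\mathbb P(\tau\sqrt T\,G>s)=\mathbb P(A)$. Then
$$\mathbb E[1_AM_T]\le\mathbb E[(M_T-s)^+]+s\,\mathbb P(A)\le\tau\sqrt T\,\psi(\mathbb P(A))+C\log T.\qquad∎$$

## References

Back, K. (1992). Insider trading in continuous time. *Review of Financial Studies* 5, 387–409.

Back, K. and Baruch, S. (2004). Information in securities markets: Kyle meets Glosten and Milgrom. *Econometrica* 72, 433–465.

Back, K., Cocquemas, F., Ekren, I. and Lioui, A. (2021). Optimal transport and risk aversion in Kyle's model of informed trading. arXiv:2006.09518.

Çetin, U. and Xing, H. (2013). Point process bridges and weak convergence of insider trading models. *Electronic Journal of Probability* 18. arXiv:1205.4358.

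Chakraborty, A. and Yılmaz, B. (2004a). Informed manipulation. *Journal of Economic Theory* 114, 132–152.

Chakraborty, A. and Yılmaz, B. (2004b). Manipulation in market order models. *Journal of Financial Markets* 7, 187–206.

Choi, J. and Larsen, K. (2026). Existence and convergence of discrete-time Kyle models with multiple insiders. arXiv:2607.15057.

De Meyer, B. (2010). Price dynamics on a stock market with asymmetric information. *Games and Economic Behavior* 69, 42–71.

De Meyer, B. and Moussa Saley, H. (2003). On the strategic origin of Brownian motion in finance. *International Journal of Game Theory* 31, 285–319.

Domansky, V. (2007). Repeated games with asymmetric information and random price fluctuations at finance markets. *International Journal of Game Theory* 36, 241–257.

Hanson, R. (2003). Combinatorial information market design. *Information Systems Frontiers* 5, 107–119.

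Huddart, S., Hughes, J. S. and Levine, C. B. (2001). Public disclosure and dissimulation of insider trades. *Econometrica* 69, 665–681.

Kreps, D. M. and Wilson, R. (1982). Sequential equilibria. *Econometrica* 50, 863–894.

Kühn, C. and Lorenz, C. (2025). Insider trading in discrete time Kyle games. *Mathematics and Financial Economics*. arXiv:2312.00904.

Kyle, A. S. (1985). Continuous auctions and insider trading. *Econometrica* 53, 1315–1335.

Li, C. and Xing, H. (2015). Asymptotic Glosten–Milgrom equilibrium. *SIAM Journal on Financial Mathematics* 6. arXiv:1310.4994.

Mertens, J.-F. and Zamir, S. (1977). The maximal variation of a bounded martingale. *Israel Journal of Mathematics* 27, 252–276.

Sonntag, S. (2027). The price of being right: A quantitative theory of the limits of market efficiency. arXiv:2612.40434.
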